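# STATIONARY POINTS THAT SURVIVE EVERY REFORMULATION: STRONGLY REGULAR LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We consider mathematical programs with a $C^1$ objective and a strongly regular linear complementarity constraint, together with all their strongly regular reformulations having the same local value function. Each reformulation gives an upper estimate of the Mordukhovich subdifferential of this function. We show that finitely many of these estimates always intersect exactly in the subdifferential. In contrast, already with two parameters every single estimate may stay a fixed Hausdorff distance away from it. An interior parameter is C-stationary in all reformulations if and only if no piecewise linear change of variables turns the directional derivative of the value function into a nonzero linear function. With twelve parameters this property is undecidable.

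## INTRODUCTION

For a mathematical program with equilibrium constraints (MPEC) governed by a strongly regular complementarity problem, Outrata [13] derived optimality conditions in two steps. He wrote down the Mordukhovich condition for the value function, and then replaced its subdifferential by an upper estimate built from multipliers. The result is now called M-stationarity. A weaker sign rule for the multipliers gives C-stationarity [17].

The first step depends only on the value function. The second depends also on how the equilibrium is described. For instance, adding large multiples of $|x_i-\hat x_i|-|x_i-\hat x_i|$ to the objective, with each absolute value computed by its own complementarity pair, makes any point $\hat x$ M-stationary. We ask the opposite question: which stationary points can be *removed* by a better description? The closest earlier work falls into four groups:

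(i) The estimate is exact if the parameters enter with full rank, cf. [15, Exercise 6.7]. Tian and So characterized exactness of calculus rules for a *given* representation, namely a two-layer ReLU network [19] or a difference of convex piecewise affine functions [20].

(ii) The papers [1, 3] compare the M-stationarity conditions of particular formulations, with and without auxiliary variables. Artificial critical points created by the representation of a function are studied in [4].

(iii) The convexified conditions of [11] can be made exact for Clarke's subdifferential of a piecewise linear function. This follows at once from the max–min representation [14, 18].

(iv) Under the linear independence constraint qualification, C-stationary points govern the topology of lower level sets [9]. Regular points of piecewise linear functions, including their undecidability, are treated in [7], without reference to multipliers.

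As far as we know, the M- and C-conditions have not been compared over *all* descriptions of one problem. We do this for affine complementarity constraints and $C^1$ objectives. For nonlinear constraints our results apply to the directional derivative of the value function.

Section 1 reduces the question to piecewise linear models. Section 2 shows that a single model cannot in general be exact. Section 3 recovers the Mordukhovich subdifferential from finitely many small models. Section 4 determines the interior points which are C-stationary in all models, and shows that they cannot be recognized algorithmically.

We write $\partial^-$ for the Mordukhovich (limiting) subdifferential and $K_\omega$ for the limiting normal cone. Further, $u_+$ is the componentwise positive part, $e_i$ is the $i$th unit vector and $[p,q]$ is a line segment. A *fan* is a finite subdivision of $\mathbb R^n$ into polyhedral cones meeting in common faces, with one *generator* fixed on each ray. A map is *PL* if it is continuous and linear on each cone of some fan, so PL maps are positively homogeneous. The *essential gradients* of a PL function are its gradients on the $n$-dimensional cones.

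## 1. PROBLEM FORMULATION AND PRELIMINARIES

Let $f$ and $F$ be continuously differentiable and let $\omega\subset\mathbb R^n$ be closed. Consider the MPEC

$$\text{minimize } f(x,y)\quad\text{subject to}\quad 0\le y\perp F(x,y)\ge 0,\quad x\in\omega. \tag{1.1}$$

We assume that the complementarity problem is strongly regular at a feasible pair $(\hat x,\hat y)$. It then has a locally unique Lipschitz solution $\mu(x)$, and $\Theta(x):=f(x,\mu(x))$ is the local value function.

**Definition 1.1.** A *reformulation* of (1.1) is a problem of the same type, with the same $\omega$ and any number of equilibrium variables, which is strongly regular at some $(\hat x,\hat y')$ and whose local value function equals $\Theta$ near $\hat x$.

We use the following facts about P-matrices, that is, matrices with positive principal minors [6]. A linear complementarity problem (LCP) with a P-matrix $A$ has a unique solution, which is a continuous piecewise affine function of the constant term. If $z_i(Az)_i\le0$ for all $i$, then $z=0$ (sign nonreversal). Transposes, principal submatrices and principal pivot transforms of P-matrices are P-matrices.

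**Definition 1.2.** A *model with $m\ge 0$ pairs* of a PL function $\theta$ is a quadruple $\mathcal P=(A,B,b,c)$, where $A$ is an $m\times m$ P-matrix, such that for all $x\in\mathbb R^n$

$$\theta(x)=\langle c,x\rangle+\langle b,y\rangle,\qquad\text{where}\quad 0\le y\perp w:=Ay-Bx\ge0. \tag{1.2}$$

It is *triangular* if $A$ is lower triangular with unit diagonal.

Triangular models are just feedforward ReLU networks without biases, with skip connections allowed. With $z\in\mathbb R^m$ we associate

$$g=c+B^{\rm T}z,\qquad v=b-A^{\rm T}z .$$

These two equations are equivalent to the identity

$$\langle c,x\rangle+\langle b,y\rangle=\langle g,x\rangle+\langle v,y\rangle+\langle z,w\rangle\quad\text{for all } x,y \text{ and } w=Ay-Bx. \tag{1.3}$$

**Definition 1.3.** The sets $\Sigma_{\rm M}(\mathcal P)$ and $\Sigma_{\rm C}(\mathcal P)$ consist of the vectors $g$ arising from those $z$ which satisfy, respectively,

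(M) for each $i$, either $z_iv_i=0$, or $z_i>0$ and $v_i>0$;

(C) for each $i$, $z_iv_i\ge0$.

The directional derivative of $\mu$ solves the linearized complementarity problem [12]. Eliminating the strictly complementary indices from it gives a model of $\theta:=\Theta'(\hat x;\cdot)$, which we call *the model of* (1.1). Its matrix $A^{\rm T}$ is the Schur complement $\Xi$ of [13]. By [13, Theorem 1.1 and Proposition 2.4],

$$\partial^-\Theta(\hat x)\subset\Sigma_{\rm M}\subset\Sigma_{\rm C}. \tag{1.4}$$

The point $\hat x$ is *M-stationary* if $0\in\Sigma_{\rm M}+K_\omega(\hat x)$; these are the conditions of [13, Theorem 3.2]. It is *C-stationary* if $0\in\Sigma_{\rm C}+K_\omega(\hat x)$. Every model is itself an instance of (1.1), so $\partial^-\theta(0)\subset\Sigma_{\rm M}(\mathcal P)$ for all models $\mathcal P$ of $\theta$.

In the next statement $\Sigma$ stands for either of the two sets.

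**Lemma 1.1.** Let $\mathcal P_0$ be a model of $\varphi$, and let $\Psi(x)=Cx+Dy(x)$, where $y(x)$ solves the LCP in (1.2). Then $\varphi\circ\Psi$ has a model with

$$\Sigma=\bigcup_{\eta\in\Sigma(\mathcal P_0)}\Sigma(A,B,D^{\rm T}\eta,C^{\rm T}\eta).$$

It is triangular if both given LCPs are.

*Proof.* Let $\mathcal P_0=(A_0,B_0,b_0,c_0)$. Append the pairs $0\le y_0\perp A_0y_0-B_0(Cx+Dy)\ge0$ to the LCP in (1.2), and take the objective $\langle c_0,Cx+Dy\rangle+\langle b_0,y_0\rangle$. The new matrix is block triangular with diagonal blocks $A$ and $A_0$, hence a P-matrix. For a multiplier $(z,z_0)$ put $\eta=c_0+B_0^{\rm T}z_0$. Then

$$v_0=b_0-A_0^{\rm T}z_0,\qquad v=D^{\rm T}\eta-A^{\rm T}z,\qquad g=C^{\rm T}\eta+B^{\rm T}z,$$

which is the assertion. □

When the model of a function $\psi$ is understood, we write $\Sigma(\psi)$. Placing two LCPs side by side gives $\Sigma(\psi_1+\psi_2)=\Sigma(\psi_1)+\Sigma(\psi_2)$. Further, $\Sigma_{\rm M}(t\psi)=t\Sigma_{\rm M}(\psi)$ for $t\ge0$, and $\Sigma_{\rm C}(t\psi)=t\Sigma_{\rm C}(\psi)$ for all real $t$. The case $t=0$ follows from sign nonreversal.

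For the one-pair model of $t\mapsto t_+$ both sets equal $[0,1]$. For $t\mapsto-t_+$ one has $\Sigma_{\rm M}=\{-1,0\}$ and $\Sigma_{\rm C}=[-1,0]$. Since $\min(t_1,t_2)=t_1-(t_1-t_2)_+$, Lemma 1.1 yields three rules.

(R1) $\Sigma_{\rm M}(\min(\psi_1,\psi_2))=\Sigma_{\rm M}(\psi_1)\cup\Sigma_{\rm M}(\psi_2)$.

(R2) The function $|\min(t_1,t_2)|$ has a triangular model with two pairs and
$$\Sigma_{\rm M}=[0,e_1]\cup[0,e_2]\cup\operatorname{conv}\{0,-e_1,-e_2\}.$$
In particular, $(p,q)\in\Sigma_{\rm M}$ and $q\ne0$ imply $p\le0$.

(R3) Every PL function has a triangular model whose set $\Sigma_{\rm C}$ lies in the convex hull of its essential gradients.

For (R3), write the function as a maximum of minima of its essential linear pieces [14, 18]. Each binary maximum or minimum keeps $\Sigma_{\rm C}$ within the convex hull of the sets of its two arguments.

**Lemma 1.2.** Let $F$ be affine and $\theta=\Theta'(\hat x;\cdot)$. Then $\partial^-\Theta(\hat x)=\partial^-\theta(0)$. Moreover, for every model $\mathcal P$ of $\theta$ there is a reformulation whose model has the sets $\Sigma_{\rm M}(\mathcal P)$ and $\Sigma_{\rm C}(\mathcal P)$.

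*Proof.* Put $\rho(x,y)=f(x,y)-\langle\nabla f(\hat x,\hat y),(x-\hat x,y-\hat y)\rangle$. Near $\hat x$ one has $\mu(x)=\hat y+\mu'(\hat x;x-\hat x)$, so

$$\Theta(x)=\rho(x,\mu(x))+\theta(x-\hat x).$$

The first summand is strictly differentiable at $\hat x$ with derivative zero, which proves the first claim.

Now keep the original constraints, add $0\le y'\perp Ay'-B(x-\hat x)\ge0$, and use the objective $\rho(x,y)+\langle c,x-\hat x\rangle+\langle b,y'\rangle$. This is a reformulation. Its model is the sum of $\mathcal P$ and a model with zero objective, which contributes $\{0\}$ to both sets. □

Conversely, the model of any reformulation is a model of $\theta$. For affine $F$ it therefore suffices to study the models of a fixed PL function.

## 2. THE ESTIMATE GIVEN BY ONE MODEL

We show that $\Sigma_{\rm M}$ has a property which subdifferentials need not have: the support function of *each* of its connected components majorizes $\theta$. The proof follows a parametric LCP, as in Lemke's method [6]. The multipliers along the path have a sign pattern that appears in [2, 8].

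**Proposition 2.1.** Let $\mathcal P$ be a model of $\theta$, let $g^0\in\Sigma_{\rm M}(\mathcal P)$ and $x\in\mathbb R^n$. Then $\Sigma_{\rm M}(\mathcal P)$ contains a polygonal path from $g^0$ to a point $g^1$ with $\langle g^1,x\rangle\ge\theta(x)$.

*Proof.* Let $(z^0,v^0)$ satisfy (M) and give $g^0$. If $z^0_i<0$, then $v_i^0=0$. Exchange $y_i$ and $w_i$ for all such $i$ by a principal pivot. This produces another model of $\theta$. By (1.3) its multipliers are obtained by exchanging $z_i$ and $v_i$, so $\Sigma_{\rm M}$ does not change. We may therefore assume that $z^0\ge0$. By (M), $v^0_i\ge0$ whenever $z_i^0>0$.

For $d\ge0$ let $\zeta(d)$ be the solution of

$$0\le z\perp A^{\rm T}z-b+d\ge0 .$$

If $\zeta_i(d)>0$, then $v_i=d_i\ge0$. Hence $\zeta(d)$ satisfies (M). Also $z^0=\zeta(v^0_+)$.

Let $(y,w)$ solve the LCP in (1.2) at $x$, and put $J=\{i\mid y_i>0\}$. Define $z^1$ by $z^1_i=0$ for $i\notin J$ and

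$$0\le z^1_J\perp (A_{J,J})^{\rm T}z^1_J-b_J\ge0.$$

Then $v^1_J\le0$ and $z^1_iv^1_i=0$ for all $i$, so $z^1=\zeta(v^1_+)$. We have $\langle v^1,y\rangle\le0$, and $\langle z^1,w\rangle=0$ because $w_J=0$. Thus (1.3) gives $\langle g^1,x\rangle\ge\theta(x)$.

The required path is the image of $[v^0_+,v^1_+]$ under $d\mapsto c+B^{\rm T}\zeta(d)$. □

**Theorem 2.2.** Let

$$\theta(x_1,x_2)=\max\{0,\min\{3x_1,\,3x_2,\,x_1+x_2\}\}. \tag{2.1}$$

For every model $\mathcal P$ of $\theta$, the set $\Sigma_{\rm M}(\mathcal P)$ contains a point at distance $1/2$ from $\partial^-\theta(0)$.

*Proof.* The function vanishes outside $\mathbb R^2_+$. It has convex kinks along $e_1$ and $e_2$, and concave kinks along $(2,1)$ and $(1,2)$. Its only regular subgradient at the origin is $0$. Collecting the regular subgradients at all points, we obtain

$$\partial^-\theta(0)=[0,3e_1]\cup[0,3e_2]\cup\{(1,1)\}. \tag{2.2}$$

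Apply Proposition 2.1 with $g^0=(1,1)$ and $x=(-1,-1)$. It gives a path in $\Sigma_{\rm M}(\mathcal P)$ from $(1,1)$ to the half-plane $g_1+g_2\le0$. This path meets the circle of radius $1/2$ around $(1,1)$, and all points of that circle have distance $1/2$ from (2.2). □

Theorem 2.2 covers every strongly regular MPEC with $C^1$ data and value function (2.1), whether its constraints are affine or not. The gap can also affect the optimality conditions themselves.

**Example 2.1.** Let $\Theta(x)=\theta(x)-\frac12(x_1+x_2)$ with $\theta$ from (2.1), let $\hat x=0$ and $\omega=\{x\mid\max(x_1,x_2)\ge0\}$. Then $-K_\omega(0)$ is the boundary of $\mathbb R^2_+$, and (2.2) shows that

$$0\notin\partial^-\Theta(0)+K_\omega(0).$$

In every reformulation, however, $\Sigma_{\rm M}$ contains a path from $(\frac12,\frac12)$ to the half-plane $g_1+g_2\le-1$. This path crosses $-K_\omega(0)$. So the origin is M-stationary in every reformulation.

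## 3. M-STATIONARITY IN ALL MODELS

For the function (2.1) every model has superfluous vectors in $\Sigma_{\rm M}$. We now show that no superfluous vector is ever common to all models.

**Theorem 3.1.** Let the PL function $\theta$ be linear on the cones of a simplicial fan in $\mathbb R^n$ with $N$ maximal cones. Then there are finitely many triangular models $\mathcal P_1,\dots,\mathcal P_k$ of $\theta$, each with fewer than $2nN$ pairs, such that

$$\partial^-\theta(0)=\Sigma_{\rm M}(\mathcal P_1)\cap\dots\cap\Sigma_{\rm M}(\mathcal P_k).$$

*Proof.* For a generator $r$ put $\delta_r(g)=\theta(r)-\langle g,r\rangle$. Fix $\bar g\notin\partial^-\theta(0)$. Let $\Delta$ be the set of all $g$ for which every $\delta_r(g)$ has the same sign ($+$, $-$ or $0$) as $\delta_r(\bar g)$. Only finitely many such sets occur. In view of (1.4), it suffices to find a model of the stated kind with $\Sigma_{\rm M}\cap\Delta=\emptyset$.

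For each maximal cone $Q$ we construct a function $\psi_Q$, with a triangular model having at most $2n-1$ pairs, such that

$$\psi_Q\ge\theta,\qquad \psi_Q=\theta\ \text{ on } Q,\qquad \Sigma_{\rm M}(\psi_Q)\cap\Delta=\emptyset. \tag{3.1}$$

Then $\theta=\min_Q\psi_Q$. The minimum needs $N-1$ further pairs, and (R1) finishes the proof.

Let $r_1,\dots,r_n$ generate $Q$, and let $\alpha=\alpha(x)$ be the coordinate vector of $x$ in this basis. Put

$$Z=\{i\mid\delta_{r_i}(\bar g)=0\},\qquad \bar x=\sum_{i\in Z}r_i .$$

We claim that some generator $s$ with $\delta_s(\bar g)<0$ spans, together with the $r_i$, $i\in Z$, a cone $Q'$ of the fan. Otherwise $\theta-\langle\bar g,\cdot\rangle$ would be nonnegative on all cones containing $\bar x$, and it vanishes at $\bar x$. All points $t\bar x$, $t>0$, would then be local minimizers of this function. Letting $t\downarrow0$ would give $\bar g\in\partial^-\theta(0)$, a contradiction.

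We use the following observation. If a PL function $\pi\ge0$ vanishes only at points where a PL function $\chi$ vanishes, then $\chi+R\pi\ge0$ for large $R$. It suffices to check this on the generators of a simplicial fan on which both are linear.

*Case 1: $s$ is a generator of $Q$.* Put

$$\psi_Q=\sum_i\theta(r_i)\alpha_i+R\sum_i(-\alpha_i)_+ .$$

The first two relations in (3.1) hold for large $R$. Every $g\in\Sigma_{\rm M}(\psi_Q)$ satisfies $\langle g,r_i\rangle\le\theta(r_i)$ for all $i$. Hence $\delta_s(g)\ge0$ and $g\notin\Delta$.

*Case 2: $s$ is not a generator of $Q$.* Write $s=\sum_i\sigma_ir_i$. There is an index $j\notin Z$ with $\sigma_j<0$. Otherwise $s+t\bar x\in Q$ for large $t$, and since this point lies in the relative interior of $Q'$, the cone $Q'$ would be a face of $Q$.

Introduce the single pair

$$0\le\beta\perp w:=\beta-\alpha_j/\sigma_j\ge0, \tag{3.2}$$

and put $\gamma=\alpha-\beta\sigma$. Identically in $(x,\beta)$ we have

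$$x=\sum_i\gamma_ir_i+\beta s,\qquad \gamma_j=|\sigma_j|\,w. \tag{3.3}$$

With $I=\{1,\dots,n\}\setminus(Z\cup\{j\})$ define

$$\pi=\sum_{i\in Z}(-\gamma_i)_++\sum_{i\in I}|\min(\beta,\gamma_i)|,\qquad
\psi_Q=\sum_i\theta(r_i)\gamma_i+\theta(s)\beta+R\pi .$$

On $Q$ one has $\beta=0$ and $\pi=0$. Conversely, suppose $\pi(x)=0$. Then $\gamma\ge0$, and either $\beta=0$ or $\gamma_i=0$ for all $i\notin Z$. So (3.3) expresses $x$ as a nonnegative combination of the generators of $Q$ or of $Q'$, and $\psi_Q(x)=\theta(x)$. The first two relations in (3.1) follow for large $R$. The number of pairs is $1+|Z|+2|I|\le2n-1$.

Let $g\in\Sigma_{\rm M}(\psi_Q)$. We apply Lemma 1.1 to the inner map $x\mapsto(\gamma,\beta)$. Together with (1.3) it gives the identity

$$\sum_i(\theta(r_i)+q_i)\gamma_i+\Big(\theta(s)+\sum_{i\in I}p_i\Big)\beta=\langle g,x\rangle+v\beta+zw .$$

Here $q_j=0$, the multipliers $(z,v)$ of (3.2) satisfy (M), and for $i\in I$ the pair $(p_i,q_i)/R$ lies in the set from (R2). The variables $(\gamma,\beta)$ in this identity are independent. Comparing coefficients with the help of (3.3), we get

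$$q_i=-\delta_{r_i}(g)\ \ (i\in I),\qquad z=|\sigma_j|\,\delta_{r_j}(g),\qquad v=\delta_s(g)+\sum_{i\in I}p_i .$$

Suppose $g\in\Delta$. Then $q_i\ne0$ for $i\in I$, so $p_i\le0$ by (R2). Consequently $v<0$ and $z\ne0$, which contradicts (M). □

Combining Theorem 3.1 with Lemma 1.2 gives the following statement about (1.1).

**Corollary 3.1.1.** Let $F$ be affine. There are finitely many reformulations, not depending on $\omega$, such that

$$0\in\partial^-\Theta(\hat x)+K_\omega(\hat x)$$

holds if and only if their M-stationarity conditions hold with one common normal vector from $K_\omega(\hat x)$. In particular, a point $\hat x\in\operatorname{int}\omega$ is M-stationary in every reformulation if and only if $0\in\partial^-\Theta(\hat x)$.

**Remark.** By Theorem 2.2, one reformulation does not suffice in general. By Example 2.1, the requirement of a common normal vector cannot be dropped for general $\omega$.

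## 4. C-STATIONARITY IN ALL MODELS

**Definition 4.1.** A PL function $\theta$ is *linearizable* if $\theta=\ell\circ h$, where $\ell\ne0$ is a linear function and $h$ is a PL homeomorphism of $\mathbb R^n$.

This is the homogeneous form of the regularity notion of PL Morse theory [7]. An arbitrary model of $h$ may create superfluous multipliers, so we first pass to special homeomorphisms.

A *shear* is a map $S(x)=x+\psi(x)d$, where $\psi$ is PL and $1+\langle a,d\rangle>0$ for all essential gradients $a$ of $\psi$. A shear maps each line parallel to $d$ increasingly onto itself, so it is a PL homeomorphism. Its inverse is a shear in the same direction, with essential gradients $-a/(1+\langle a,d\rangle)$. For any PL function $\psi$ and any $d$, the map ${\rm id}+\varepsilon\psi d$ is a shear when $|\varepsilon|$ is small.

Write $\theta\sim\tilde\theta$ if $\tilde\theta=\theta\circ S$ for a finite product $S$ of shears. This is an equivalence relation. Call $\theta$ *tame* if it is equivalent to a nonzero linear function.

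**Lemma 4.1.**

(i) A tame function has a triangular model with $0\notin\Sigma_{\rm C}$.

(ii) If some $d$ satisfies $\langle a,d\rangle>0$ for all essential gradients $a$ of $\theta$, then $\theta$ is tame.

(iii) If two PL functions $\theta$ and $\tilde\theta$ have the same sign at every point, then $\theta\sim\tilde\theta$.

*Proof.* (i) A nonzero linear function has such a model with no pairs. Suppose $\theta$ has such a model, and let $S={\rm id}+\psi d$ be a shear. Choose the model of $\psi$ by (R3). By Lemma 1.1, each element of $\Sigma_{\rm C}(\theta\circ S)$ has the form

$$g=\eta+\langle\eta,d\rangle a,\qquad \eta\in\Sigma_{\rm C}(\theta),\quad 1+\langle a,d\rangle>0 .$$

If $g=0$, taking the scalar product with $d$ gives $\langle\eta,d\rangle=0$. Then $\eta=0$, which is excluded.

(ii) Take a linear $\ell$ with $\ell(d)=1$. Then $S={\rm id}+(\theta-\ell)d$ is a shear and $\theta=\ell\circ S$.

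(iii) Take a simplicial fan on which both functions are linear. Let $\phi_r$ be the function which is linear on its cones, equals $1$ at the generator $r$ and vanishes at the other generators. Choose $\lambda_r>0$ with $\tilde\theta(r)=\lambda_r\theta(r)$. The shear ${\rm id}+(\lambda_r-1)\phi_r\,r$ preserves each cone and multiplies the $r$-coordinate by $\lambda_r$. The product $S$ of these shears satisfies $\theta\circ S=\tilde\theta$. □

That the signs determine a PL function up to a homeomorphism is known, cf. [7, Section 4]. The next proof is a PL version of the homotopy method of singularity theory.

**Proposition 4.2.** Every linearizable function is tame.

*Proof.* We use induction on $n$. For $n=1$ the function is strictly monotone and Lemma 4.1 (ii) applies. Let $n\ge2$ and $\theta=\ell\circ h$.

*Step 1. Each $\bar x\ne0$ lies in an open cone on which $\theta$ agrees with a tame function.*

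The directional derivative $h'=h'(\bar x;\cdot)$ is a PL homeomorphism. It agrees with $h$ on an open cone containing $\bar x$ and satisfies

$$h'(x+t\bar x)=h'(x)+t\,h(\bar x)\qquad(t\in\mathbb R).$$

If $\theta(\bar x)\ne0$, then $\ell\circ h'$ is tame by Lemma 4.1 (ii), with $d=\pm\bar x$.

Suppose $\theta(\bar x)=0$. The map $h'$ induces a PL homeomorphism $\mathbb R^n/\mathbb R\bar x\to\mathbb R^n/\mathbb Rh(\bar x)$, and $\ell$ vanishes at $h(\bar x)$. Hence $\ell\circ h'$ comes from a linearizable function of $n-1$ variables, which is tame by induction. Shears of the quotient lift to shears of $\mathbb R^n$, so $\ell\circ h'$ is tame.

*Step 2. For every PL function $\psi$ one has $\theta+\varepsilon\psi\sim\theta$ when $|\varepsilon|$ is small.*

Using the functions $\phi_r$ of a sufficiently fine fan, write $\psi=\psi_1+\dots+\psi_p$ so that each set $\{\psi_k\ne0\}$ lies in a cone $O_k$ from Step 1. On $O_k$ we have $\theta=\ell_k\circ S_k$, with $\ell_k\neq0$ linear and $S_k$ a product of shears. Put $\theta_i=\theta+\varepsilon(\psi_1+\dots+\psi_i)$.

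Fix $k$ and a vector $d$ with $\ell_k(d)=1$. For small $|\varepsilon|$ the maps

$$T_i=\big({\rm id}+\varepsilon\,((\psi_1+\dots+\psi_i)\circ S_k^{-1})\,d\big)\circ S_k,\qquad i=k-1,\,k,$$

are products of shears, and $\ell_k\circ T_i=\theta_i$ on $O_k$.

The bijection $H=T_{k-1}^{-1}\circ T_k$ fixes $\{\psi_k=0\}$ pointwise, so it maps $\{\psi_k\ne0\}\subset O_k$ onto itself. On the latter set $\theta_{k-1}\circ H=\ell_k\circ T_k=\theta_k$. On the former, $\theta_{k-1}\circ H=\theta_{k-1}=\theta_k$. Thus $\theta_{k-1}\sim\theta_k$ for each $k$.

*Step 3. Deformation to a tame function.*

Choose $e$ with $\ell(e)=-1$ in the interior of a cone $Q$ on which $h^{-1}$ agrees with a linear isomorphism $L^{-1}$. For $\lambda\ge0$ put

$$\kappa_\lambda(u)=\ell(u)+\lambda\|u+\ell(u)e\|_\infty .$$

Since $\kappa_\lambda(u+te)=\kappa_\lambda(u)-t$, both $\kappa_\lambda$ and $\kappa_\lambda\circ L$ are tame by Lemma 4.1 (ii). In particular each $\kappa_\lambda\circ h$ is linearizable, and Step 2 applies to it. Its equivalence class is therefore locally constant in $\lambda$. Hence $\theta=\kappa_0\circ h\sim\kappa_\lambda\circ h$ for all $\lambda\ge0$.

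For large $\lambda$ the cone $\{\kappa_\lambda\le0\}$ lies in $Q$. Then $\kappa_\lambda\circ h$ and $\kappa_\lambda\circ L$ have the same sign everywhere, and Lemma 4.1 (iii) completes the proof. □

For the converse we need an auxiliary submersion lemma. Its hypothesis is a maximal rank condition of the kind studied in [10].

**Lemma 4.3.** Let $G(\xi)=L\xi+\sum_{i=1}^m(\phi_i(\xi))_+\,k_i$, where $L$ is a linear map, the $\phi_i$ are linear functions and the $k_i$ are vectors. Suppose that $L+\sum_i\lambda_ik_i\phi_i$ is surjective for all $\lambda\in[0,1]^m$. Then $G=L\circ h$ for a PL homeomorphism $h$.

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $G_0$ be $G$ without its last term. For $t\in[0,1]$ put

$$G_t=G_0+t\phi_mk_m,\qquad G_t^+=G_0+t(\phi_m)_+k_m .$$

By induction, $G_t=L_t\circ h_t$, where $L_t=L+tk_m\phi_m$ is surjective. Fix $t$ and choose $d$ with $L_td=k_m$. For small $|\varepsilon|$,

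$$H=h_t^{-1}\circ\big({\rm id}+\varepsilon((\phi_m)_+\circ h_t^{-1})\,d\big)\circ h_t$$

is a PL homeomorphism with $G_t\circ H=G_t+\varepsilon(\phi_m)_+k_m$. It fixes $\{\phi_m\le0\}$ pointwise, and therefore preserves $\{\phi_m>0\}$. Checking these two sets separately gives $G_t^+\circ H=G^+_{t+\varepsilon}$.

Since $[0,1]$ is connected, $G=G_1^+$ differs from $G_0^+=L\circ h_0$ by a PL homeomorphism of the domain. □

**Theorem 4.4.** For every PL function $\theta$,

$$\bigcap_{\mathcal P}\Sigma_{\rm C}(\mathcal P)=\{g\mid\theta-\langle g,\cdot\rangle\text{ is not linearizable}\}.$$

The intersection may be taken over all models of $\theta$, or over the triangular ones only.

*Proof.* Replacing $c$ by $c-g$, we may assume $g=0$. If $\theta$ is linearizable, Proposition 4.2 and Lemma 4.1 (i) give a triangular model with $0\notin\Sigma_{\rm C}$.

Conversely, let $0\notin\Sigma_{\rm C}(A,B,b,c)$ for some model of $\theta$, and consider

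$$G(x,u)=\big(\langle c,x\rangle+\langle b,u_+\rangle,\ \ Bx-Au_++u_+-u\big).$$

Replace each $(u_i)_+$ by $\lambda_iu_i$, $\lambda_i\in[0,1]$, and let $(t,z)$ annihilate the range of the resulting linear map. With $v=tb-A^{\rm T}z$ this means

$$tc+B^{\rm T}z=0,\qquad \lambda_iv_i=(1-\lambda_i)z_i\quad\text{for all } i .$$

In particular $z_iv_i\ge0$ for all $i$. If $t\ne0$, the multiplier $z/t$ gives $0\in\Sigma_{\rm C}$. So $t=0$, and then $z=0$ by sign nonreversal. Lemma 4.3 now yields $G=(L_1,L_2)\circ h$ with $(L_1,L_2)$ linear and surjective.

The second component of $G$ vanishes exactly on the graph of $u(x)=y(x)-w(x)$, where $(y(x),w(x))$ solves the LCP in (1.2). Hence $x\mapsto h(x,u(x))$ is a PL homeomorphism of $\mathbb R^n$ onto $\ker L_2$. Finally, $\theta(x)=L_1h(x,u(x))$, and $L_1$ is nonzero on $\ker L_2$ by surjectivity. □

**Corollary 4.4.1.** Let $F$ be affine and $\hat x\in\operatorname{int}\omega$. Then $\hat x$ is C-stationary in every reformulation if and only if $\Theta'(\hat x;\cdot)$ is not linearizable.

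This follows from Theorem 4.4 and Lemma 1.2.

For rational data, M-stationarity in all models is decidable, since it amounts to $0\in\partial^-\theta(0)$. For C-stationarity, Theorem 4.4 brings in the undecidability phenomena of PL Morse theory [7, Section 11]. We give the reduction in full. It uses Novikov's theorem in the following form [5]: no algorithm decides whether a closed combinatorial 5-manifold with the homology of $S^5$ is simply connected. By the generalized Poincaré theorem, the simply connected ones are PL spheres.

**Corollary 4.4.2.** No algorithm decides, given a rational triangular model with $n=12$, whether the same function has a model with $0\notin\Sigma_{\rm C}$. When such a model exists, its least number of pairs is not bounded by any computable function of the input.

*Proof.* Remove an open 5-simplex from a manifold as above. The remaining complex $X$ is either a PL ball [16, Corollary 3.13] or not simply connected. Embed $X$ in the hyperplane $x_{12}=1$, with rational vertices in general position.

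Using a hyperplane arrangement and a barycentric subdivision, compute a rational simplicial fan in which the cone over $X$ is a full subfan. Let $\theta$ be linear on its cones, equal to $-1$ at the generators of this subfan and to $+1$ at all others. A rational triangular model of $\theta$ is obtained from (R3).

The simplices spanned by the generators form a PL sphere $\mathcal S$. The set $W=\mathcal S\cap\{\theta\le0\}$ is a regular neighborhood of a copy of $X$, with boundary $\mathcal S\cap\{\theta=0\}$. The set $\{\theta<0\}$ is homotopy equivalent to $X$.

If $\theta$ is linearizable, then $\{\theta<0\}$ is homeomorphic to an open half-space, so $X$ is simply connected. Conversely, let $X$ be a ball. Then $W$ and the closure of $\mathcal S\setminus W$ are balls [16, Corollaries 3.27 and 3.13]. So some piecewise affine homeomorphism of $\mathcal S$ onto $\{\|x\|_1=1\}$ takes $W$ onto the part where $x_1\le0$. Let $h$ be its conical extension. The first component of $h$ has the same sign as $\theta$, and $\theta$ is linearizable by Lemma 4.1 (iii).

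The first assertion now follows from Theorem 4.4 and Novikov's theorem.

For a fixed $m$, the existence of a model of $\theta$ with $m$ pairs and $0\notin\Sigma_{\rm C}$ is a first-order sentence over the reals. It is decidable by Tarski's theorem. A computable bound on $m$ would thus contradict the first assertion. □

We close this section by comparing the three kinds of conditions on one function.

**Example 4.1.** For the function (2.1), Clarke's subdifferential at the origin is the triangle $\operatorname{conv}\{0,3e_1,3e_2\}$. By (R3) it contains the intersection of all sets $\Sigma_{\rm C}$. Its two legs belong to this intersection by (1.4) and (2.2).

Let $g_1,g_2>0$. The function $\theta-\langle g,\cdot\rangle$ equals $-\langle g,\cdot\rangle$ outside $\mathbb R^2_+$, and it is negative at $e_1$ and $e_2$. If it is also negative at $(2,1)$ and $(1,2)$, it has the sign of $-\langle g,\cdot\rangle$ everywhere and is linearizable. Otherwise the set where it is negative is disconnected, so it is not linearizable.

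The intersection of all sets $\Sigma_{\rm C}$ is therefore the nonconvex quadrilateral with vertices $0$, $3e_1$, $(1,1)$, $3e_2$. The intersection of all sets $\Sigma_{\rm M}$ is (2.2), which consists of two sides of this quadrilateral and its reflex vertex.

## 5. CONCLUSION

For strongly regular affine complementarity constraints and $C^1$ objectives, the multiplier estimate of [13] determines the Mordukhovich subdifferential exactly, provided finitely many descriptions of the equilibrium are used together. At an interior point, what remains of M-stationarity under all reformulations is the condition $0\in\partial^-\Theta(\hat x)$. What remains of C-stationarity is criticality of $\Theta'(\hat x;\cdot)$ in the sense of PL Morse theory.

For nonlinear $F$ our constructions preserve only the directional derivative of $\Theta$, and we do not know whether Corollary 3.1.1 remains true. We also leave open whether the common normal vector can be dispensed with for convex $\omega$, and how many models are needed in Theorem 3.1.
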